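# ESCAPING STRICT SADDLE POINTS WITH DAMPED PALM: A SHORT PROOF BY COMPARING TWO TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Fan, Wang and Han that damped proximal alternating linearized minimization (PALM) almost surely escapes strict saddle points on separable active manifolds. One quadratic form shows that two trajectories which initially differ by an eigenvector of negative curvature cannot both stay near the saddle. The proof needs no stable manifold theorem, no $C^1$ smoothness of the iteration map and no eigenvalue perturbation. It covers any number of blocks, with unequal and varying proximal parameters above an explicit threshold. The published statement needs two qualifications: the parameters must be bounded, and countably many damping factors must be excluded unless the parameters also dominate a Lipschitz constant. Counterexamples show that neither qualification can be omitted.

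**Keywords.** Active manifold; Invariant cone; Proximal alternating linearized minimization; Strict saddle points.

**2020 MSC.** 90C26, 90C30, 65K05.

## 1. INTRODUCTION

The limit of a first-order method on a nonconvex problem may be a saddle point. One therefore wants to know that the initial points leading to such a limit form a null set, that is, a set of Lebesgue measure zero. We study this question for the problem

$$\min_{z=(z_1,\dots,z_m)\in\mathbb R^n}\ f(z):=\sum_{i=1}^m r_i(z_i)+H(z). \tag{1.1}$$

Write $G_i(z,p):=\nabla_iH(p_1,\dots,p_{i-1},z_i,\dots,z_m)$ and $G=(G_1,\dots,G_m)$. For $\alpha\in(0,1)$, the damped form [4] of the PALM algorithm [1] is

$$p_i^k=\arg\min_x\Big\{r_i(x)+\langle G_i(z^k,p^k),x-z_i^k\rangle+\frac{\mu_i^k}{2}\|x-z_i^k\|^2\Big\},\quad i=1,\dots,m, \tag{1.2}$$

$$z^{k+1}=(1-\alpha)z^k+\alpha p^k. \tag{1.3}$$

By (1.3), $z^k\to z^*$ if and only if $p^k\to z^*$.

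**Assumption 1.1.** The following conditions hold.

(a) Each $r_i$ is proper, closed and $\rho_i$-weakly convex, meaning that $r_i+\frac{\rho_i}2\|\cdot\|^2$ is convex, with $\rho_i\ge0$.

(b) $H$ is differentiable, and $\nabla H$ is Lipschitz on bounded sets.

(c) The parameters $\mu_i^k>\rho_i$ are prescribed in advance, and $\sup_{i,k}\mu_i^k<\infty$.

Fan, Wang and Han [4, Theorems 3.3 and 3.4] state that the initial points attracted to a strict saddle form a null set, provided that the parameters eventually exceed a threshold computed at the saddle. They show that the iteration map is $C^1$ and differentiate its KKT system. They then expand an eigenvalue of the nonsymmetric Jacobian for a common constant parameter, and apply the Center Stable Manifold Theorem. We ask:

*Does the escape follow directly from the optimality conditions of (1.2)?*

For smooth problems, Lee et al. [7] treated block coordinate descent, and Li, Zhu and Tang [9] treated alternating minimization, both through stable manifolds. Muşat and Boumal removed global Lipschitz assumptions for almost all step sizes [10] and proved a center-stable set theorem for varying maps [11]. That theorem requires a common invariant splitting for the linearizations. The Jacobians of PALM for different parameters need not have one.

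For nonsmooth problems, Davis and Drusvyatskiy [2] introduced strict saddles on active manifolds. Their scheme, which combines damping, local smoothness of the iteration map and a stable manifold, is the one followed in [4]. Stochastic methods have recently been analyzed by a Lyapunov–Perron method [13].

The present paper makes three contributions. First, we replace that scheme by one inequality for the difference of two trajectories, followed by Fubini's theorem. Second, the same argument gives a closed-form threshold and covers varying parameters, any number of blocks and nonisolated saddles. Third, we show that the statement in [4], read literally, is false for exceptional damping factors and for unbounded parameters. Theorem 3.1 is that statement with these two corrections.

Several ingredients are borrowed. The decrease of the Hessian form under a Gauss–Seidel sweep goes back to Reich [14] and Ostrowski [12], and it was used in [7] to produce an unstable eigenvalue. Invariant cones and indefinite Lyapunov functions of pairs of orbits are classical in dynamics [6, 8]. Jin et al. [5] compared two trajectories displaced along a direction of negative curvature. The passage from local to global follows [7], and Lemma 3.3 adapts the generic step size argument of [10] and the use of damping in [2].

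Section 2 fixes the definitions, Section 3 contains the proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. PRELIMINARIES

Vector norms are Euclidean and matrix norms are spectral. For the functions considered here, the limiting and Fréchet subdifferentials agree. Thus $v\in\partial f(p)$ means that $f(z)\ge f(p)+\langle v,z-p\rangle+o(\|z-p\|)$. Equivalently, $v_i-\nabla_iH(p)\in\partial r_i(p_i)$ for all $i$. Weak convexity gives

$$\langle g-g',x-x'\rangle\ge-\rho_i\|x-x'\|^2\qquad\text{for } g\in\partial r_i(x),\ g'\in\partial r_i(x'). \tag{2.1}$$

Each subproblem in (1.2) is strongly convex, and its solution is characterized by

$$\mu_i^k(z_i-p_i)-G_i(z,p)\in\partial r_i(p_i). \tag{2.2}$$

We denote the sweep $z\mapsto p$ by $\Phi_k$ and the damped step by $T_k=(1-\alpha)I+\alpha\Phi_k$. The proximal maps involved are Lipschitz by (2.1), so $\Phi_k$ and $T_k$ are locally Lipschitz.

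**Definition 2.1** (Separable Active Manifold [2, 4])**.** Let $0\in\partial f(z^*)$, and let $f_i$ be $f$ as a function of block $i$, with the other blocks fixed at $z^*$. A product $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_m$ containing $z^*$ is a separable active manifold if, for each $i$, the following hold near $z_i^*$:

(i) $\mathcal M_i$ is a $C^2$ embedded manifold on which $f_i$ is $C^2$;

(ii) the subgradients of $f_i$ at points outside $\mathcal M_i$ are bounded away from zero.

If $v\in\partial f(p)$ and $(p,v)$ is close to $(z^*,0)$, then $v_i-\nabla_iH(p)+\nabla_iH(z_1^*,\dots,p_i,\dots,z_m^*)$ is a small element of $\partial f_i(p_i)$. Hence

$$v\in\partial f(p),\ (p,v)\text{ close to }(z^*,0)\quad\Longrightarrow\quad p\in\mathcal M. \tag{2.3}$$

We take $H$ to be $C^2$ near $z^*$. This is implicit in [4], where both the Jacobian and the threshold are built from $\nabla^2H$. Then $f|_{\mathcal M}$ is $C^2$ near $z^*$.

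Let $\mathcal T$ be the tangent space of $\mathcal M$ at $z^*$, and let $P$ be the orthogonal projector onto $\mathcal T$. By separability, $P$ is block diagonal. Near $z^*$, write $\mathcal M$ as a $C^2$ graph $a\mapsto\varphi(a)$ over $\mathcal T$. Thus $\varphi(0)=z^*$, $P(\varphi(a)-z^*)=a$, and $\varphi'(0)$ is the inclusion of $\mathcal T$ in $\mathbb R^n$. Put

$$F=f\circ\varphi,\qquad L=\nabla^2F(0),$$

and extend $L$ by zero on $\mathcal T^\perp$. This is the reduced Hessian of $f$ on $\mathcal M$.

**Definition 2.2** (Strict Saddle and Threshold)**.** In this setting, $z^*$ is a strict saddle if $L$ has a negative eigenvalue. Its threshold is

$$t_0(z^*):=\|L\|+\|S\|,\qquad\text{where } S:=L-P\nabla^2H(z^*)P. \tag{2.4}$$

We will use the fact that every $C^1$ map $\Psi$ satisfies

$$\Psi(x)-\Psi(y)=\Psi'(\bar x)(x-y)+o(\|x-y\|)\qquad\text{as }x,y\to\bar x. \tag{2.5}$$

We also need three textbook facts [3, Chapters 2 and 3]. A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ sends null sets to null sets. A locally Lipschitz map $T:\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. For measurable $E$, such a map satisfies the area formula

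$$\int_E|\det T'(z)|\,dz=\int_{\mathbb R^n}\#\big(E\cap T^{-1}(y)\big)\,dy. \tag{2.6}$$

## 3. THEORETICAL PROOF

Assumption 1.1 is in force throughout this section. For two points $z,z'$ with sweeps $p=\Phi_k(z)$ and $p'=\Phi_k(z')$, we write

$$d=z-z',\qquad e=p-p',\qquad h=d-e.$$

Then $T_k(z)-T_k(z')=d-\alpha h$.

### 3.1. Comparison of Two Trajectories.

Fix a strict saddle $z^*$ and any $\alpha\in(0,1)$. Let $D_k=\operatorname{diag}(\mu_1^kI,\dots,\mu_m^kI)$. Let $U$ be the block upper triangular part of $\nabla^2H(z^*)$, including the diagonal blocks. Define

$$c=\frac{\alpha\|L\|}2,\qquad \kappa=c+\frac{\|U\|^2}{c},\qquad Q=L+\kappa(I-P),\qquad A_k=Q+P(D_k-U).$$

The symmetric matrix $Q$ is the reduced Hessian with a penalty on the normal directions.

**Lemma 3.1** (Difference of the Optimality Conditions)**.** *For every $\varepsilon>0$ there is $\delta>0$, independent of $k$, such that*

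$$\|Qd-A_kh\|\le\varepsilon(\|d\|+\|h\|)$$

*whenever $z,z',p,p'$ lie within distance $\delta$ of $z^*$.*

*Proof.* Write $o$ for any term that is $o(\|d\|+\|h\|)$, uniformly in $k$, as the four points tend to $z^*$. By (2.2),

$$v:=D_k(z-p)+\nabla H(p)-G(z,p)\in\partial f(p).$$

Define $v'$ in the same way. The derivative of $(z,p)\mapsto\nabla H(p)-G(z,p)$ at $(z^*,z^*)$ is $(d,e)\mapsto-U(d-e)$, so (2.5) gives

$$v-v'=(D_k-U)h+o. \tag{3.1}$$

Since the $D_k$ are bounded, $v$ and $v'$ tend to zero and $v-v'=O(\|d\|+\|h\|)$, uniformly in $k$. By (2.3), $p=\varphi(a)$ and $p'=\varphi(a')$, where $a-a'=Pe$. Applying (2.5) to $\varphi$ gives $(I-P)e=o$.

The subgradient inequality, restricted to $\mathcal M$, shows that the $C^1$ map

$$\Psi(a,v)=\nabla F(a)-\varphi'(a)^\top v$$

vanishes at both $(a,v)$ and $(a',v')$. Its derivative at $(0,0)$ is $(a,v)\mapsto La-Pv$, so (2.5) gives $Le=P(v-v')+o$. With (3.1), we obtain $Qe=P(D_k-U)h+o$. Add $Qh$ to both sides. □

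**Lemma 3.2** (Positivity)**.** *If $\mu_i^k\ge t_0=t_0(z^*)$ for all $i$, then*

$$\langle(2A_k-\alpha Q)h,h\rangle\ge c\|h\|^2\qquad\text{for all }h\in\mathbb R^n.$$

*Proof.* Write $h=u+w$ with $u=Ph$. Let $B=P\nabla^2H(z^*)P=L-S$, so that $\|B\|\le t_0$. Since $P$ is block diagonal, it commutes with $D_k$, and

$$2\langle Uu,u\rangle=\langle Bu,u\rangle+\sum_i\langle B_{ii}u_i,u_i\rangle\le\langle(L-S)u,u\rangle+t_0\|u\|^2.$$

Therefore

$$\begin{aligned}
\langle(2A_k-\alpha Q)h,h\rangle
&=2\langle(D_k-U)u,u\rangle-2\langle Uw,u\rangle+(2-\alpha)\big(\langle Lu,u\rangle+\kappa\|w\|^2\big)\\
&\ge t_0\|u\|^2+\langle(S+(1-\alpha)L)u,u\rangle-2\|U\|\|u\|\|w\|+\kappa\|w\|^2\\
&\ge2c\|u\|^2-2\|U\|\|u\|\|w\|+\kappa\|w\|^2\\
&\ge c\|u\|^2+c\|w\|^2. \qquad\square
\end{aligned}$$

**Proposition 3.1** (Local Escape)**.** *Suppose that $\mu_i^k\ge t_0(z^*)$ for all $i$ and all $k\ge k_0$. There is a closed ball $\mathcal B$ centered at $z^*$ such that, for every $j\ge k_0$, the set*

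$$W_j=\{z:\text{ the trajectory with }z^j=z\text{ satisfies }z^k\in\mathcal B\text{ for all }k\ge j\}$$

*is null.*

*Proof.* Let $-\gamma$ be the negative eigenvalue of $Q$ closest to zero, and let $\xi$ be a corresponding eigenvector. Put $C=2(1+\sup_k\|A_k\|)/\sqrt\gamma$. Choose $0<\varepsilon\le\min\{1,\gamma/4\}$ with $4C\sqrt\varepsilon+3\varepsilon\le c/2$, and define

$$q(d)=\langle Qd,d\rangle+\varepsilon\|d\|^2.$$

Then $q(\xi)<0$. Take $\delta$ from Lemma 3.1 and give $\mathcal B$ the radius $\alpha\delta/2$. By (1.3), $z^k,z^{k+1}\in\mathcal B$ implies $\|p^k-z^*\|\le\delta$. Thus both lemmas apply at every step $k\ge j$ of two trajectories starting in $W_j$.

Consider such a step with $q(d)<0$. Every eigenvalue $\lambda$ of $Q$ satisfies $-\gamma\lambda\le\lambda^2$, so

$$\gamma\varepsilon\|d\|^2\le-\gamma\langle Qd,d\rangle\le\|Qd\|^2.$$

Lemma 3.1 now gives $\sqrt{\gamma\varepsilon}\,\|d\|\le(1+\|A_k\|)\|h\|+\varepsilon\|d\|$. Since $\varepsilon\le\sqrt{\gamma\varepsilon}/2$, it follows that

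$$\sqrt\varepsilon\,\|d\|\le C\|h\|. \tag{3.2}$$

Expanding $q$ and using both lemmas and (3.2), we find

$$\begin{aligned}
\frac{q(d-\alpha h)-q(d)}\alpha
&=-\langle(2A_k-\alpha Q)h,h\rangle-2\langle Qd-A_kh,h\rangle-2\varepsilon\langle d,h\rangle+\alpha\varepsilon\|h\|^2\\
&\le-(c-4C\sqrt\varepsilon-3\varepsilon)\|h\|^2\le-\frac{c\,\varepsilon}{2C^2}\|d\|^2.
\end{aligned} \tag{3.3}$$

Suppose that two points of $W_j$ differ by a nonzero multiple of $\xi$, and let $d^k$ be the difference of their trajectories. Then $q(d^j)<0$. By (3.3) and induction, $q(d^k)$ is negative and decreasing. It is bounded because $\mathcal B$ is bounded, so (3.3) forces $d^k\to0$. Hence $q(d^k)\to0$, which contradicts $q(d^k)\le q(d^j)<0$.

Thus every line parallel to $\xi$ meets $W_j$ at most once. The set $W_j$ is closed because the $T_k$ are continuous, so it is null by Fubini's theorem. □

### 3.2. Escaping Strict Saddle Points.

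It remains to pull the sets $W_j$ back to time zero.

**Lemma 3.3** (Preimages of Null Sets)**.** *Fix $k$.*

(i) *For all but countably many $\alpha\in(0,1)$, the preimage under $T_k$ of every null set is null.*

(ii) *Let $\nabla H$ be $M$-Lipschitz on $\Omega=\Omega_1\times\dots\times\Omega_m$, and suppose that*

$$\min_i\mu_i^k>3\big(\max_i\rho_i+\sqrt m\,M\big). \tag{3.4}$$

*Then, for every $\alpha\in(0,1)$, the restriction of $T_k$ to $\Omega\cap\Phi_k^{-1}(\Omega)$ has the same property.*

*Proof.* (i) Let $E_\alpha$ be the set of points where $\Phi_k'$ exists and has the eigenvalue $1-1/\alpha$. The map $\Phi_k$ does not depend on $\alpha$, so each point lies in at most $n$ of these sets. Their measures inside any ball therefore have a finite sum, and only countably many $E_\alpha$ have positive measure. For every other $\alpha$, we have $\det T_k'\ne0$ almost everywhere. If $N$ is a Borel null set and $E=T_k^{-1}(N)$, then the right side of (2.6) vanishes, so $E$ is null.

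(ii) Let $\theta=(\max_i\rho_i+\sqrt mM)/\min_i\mu_i^k<1/3$ and $\beta=1-\alpha$. For $z,z',p,p'\in\Omega$, we have $\|G_i(z,p)-G_i(z',p')\|\le M(\|e\|+\|h\|)$. Hence (2.1) and (2.2) give

$$\mu_i^k\langle h_i,e_i\rangle\ge-\rho_i\|e_i\|^2-M(\|e\|+\|h\|)\|e_i\|.$$

Divide by $\mu_i^k$ and sum over $i$ to get $\langle h,e\rangle\ge-\theta\|e\|(\|e\|+\|h\|)$. Consequently,

$$\|T_k(z)-T_k(z')\|^2=\|e+\beta h\|^2\ge(1-3\theta)\big(\|e\|^2+\beta^2\|h\|^2\big)\ge\tfrac12(1-3\theta)\beta^2\|d\|^2.$$

The restriction therefore has a Lipschitz inverse, which sends null sets to null sets. □

**Theorem 3.1** (Almost Sure Escape from Strict Saddles)**.** *Let Assumption 1.1 hold. Let $\Sigma$ be the set of strict saddles $z^*$ such that $\mu_i^k\ge t_0(z^*)$ for all $i$ and all sufficiently large $k$.*

(i) *For all but countably many $\alpha\in(0,1)$, the initial points from which damped PALM converges to a point of $\Sigma$ form a null set.*

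(ii) *Suppose also that $\nabla H$ is $M$-Lipschitz on a product set $\Omega$ and that (3.4) holds for all $k$. Then, for every $\alpha\in(0,1)$, the initial points whose iterates $z^k,p^k$ stay in $\Omega$ and converge to a point of $\Sigma$ form a null set.*

*Proof.* Proposition 3.1 attaches a ball to each point of $\Sigma$, and the interiors of countably many of these balls cover $\Sigma$. A trajectory converging to a point of $\Sigma$ eventually stays in one of them. Hence $T_{j-1}\circ\dots\circ T_0(z^0)\in W_j$ for one of countably many null sets $W_j$. Apply Lemma 3.3 to each of the $j$ steps. In case (i), exclude the union over $k$ of the countable exceptional sets. □

In (ii), one may take $\Omega=\mathbb R^n$ if $\nabla H$ is globally Lipschitz. Otherwise one may take a bounded product set containing the iterates, as is done for the constant $M$ in [4, Lemma 3.1].

**Remark 3.1** (Size of the Threshold)**.** The threshold (3.18) of [4] is at least $\sqrt{K'/\|L\|}$, where $K'$ is an upper bound for a remainder. For two blocks this constant is left unspecified. The only value supplied, in [4, Section 3.3], is $3(\varrho^2\|L\|+\|L\|^3)$ with $\varrho\ge\|S\|$. With this or any larger value, that threshold is at least $\sqrt{3(\|S\|^2+\|L\|^2)}$, which exceeds (2.4).

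## 4. EXAMPLES: THE NECESSITY OF THE TWO QUALIFICATIONS

Both examples have two blocks and equal parameters $\mu_1^k=\mu_2^k$, and both satisfy the hypotheses of [4, Theorem 3.3]. Fix any $\alpha\in(0,1)$; the damping condition of that theorem allows this, by taking its $\varepsilon$ equal to $1/3$. Put $\beta=1-\alpha$. Let $\psi$ be a smooth function supported in $[-1,1]$, with $\psi(s)=-s^2/2$ for $|s|\le1/2$.

### 4.1. An Exceptional Damping Factor.

We adapt the construction in [10, Remark 6]. Let $r_1=r_2=0$ and

$$H(x,y)=\tfrac12x^2+\psi(y)+\chi(x)\omega(y).$$

Here $\omega\ge0$ is smooth, is supported in $[1,4]$, and equals $y^2/(2\alpha)$ on $[2,3]$. The function $\chi\ge0$ is smooth, has bounded first and second derivatives, and equals $j$ on $[4^j,3\cdot4^j]$ for each integer $j\ge2$.

The objective is bounded below and the origin is a strict saddle. Each partial gradient is globally Lipschitz in its own block. For constant parameters at least $2$, the $x$-iterates are bounded, so these Lipschitz constants are bounded along every trajectory.

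Set all parameters equal to $j\ge2$, and start in $[2\cdot4^j,3\cdot4^j]\times[2,3]$. The first sweep gives $p=((1-1/j)x,\ y-y/\alpha)$, so the damped step lands on the line $y=0$. Each later step keeps $y=0$ and multiplies $x$ by $1-\alpha/j$. A whole rectangle therefore converges to the saddle, however large $j$ is. Thus Theorem 3.1(i) cannot hold for every $\alpha$, whatever the threshold.

If $\chi$ is replaced by the constant $j$, then $\nabla H$ is globally Lipschitz, and the first step still sends the rectangle into $y=0$. So in Theorem 3.1(ii) it would not suffice to impose (3.4) only for large $k$.

### 4.2. Unbounded Proximal Parameters.

Take the blocks $(a,b)\in\mathbb R^2$ and $y\in\mathbb R$, with

$$r_1(a,b)=|b|+|ab|,\qquad r_2=0,\qquad H=\psi(a)+\tfrac12y^2.$$

The function $r_1$ is $1$-weakly convex because $(|a|+|b|)^2$ is convex. The origin is a strict saddle with separable active manifold $\{b=0\}$. For $|a|\le1/2$ and $b>0$, condition (2.2) shows that a damped step with parameter $\mu>1$ acts by

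$$(a,b)\mapsto(\beta a,\ b-\alpha/\mu)\qquad\text{if }(\mu+1)|a|+1/\mu<b, \tag{4.1}$$

$$(a,b)\mapsto((1+\alpha/\mu)a,\ \beta b)\qquad\text{if }b\le1/\mu. \tag{4.2}$$

The corresponding proximal points are $(0,b-1/\mu)$ and $((1+1/\mu)a,0)$.

Let $t\ge2$ be arbitrary. Choose an integer $\ell$ with $2\beta^\ell\le\beta^3$, and put $\tau=(\ell+2)t$. In cycle $j=0,1,\dots$, perform $\ell$ steps with $\mu=\tau\beta^{-2j}$ and then one step with $\mu=t$. Start in the nonempty open set

$$2\tau|a_0|+(\ell+1)/\tau<b_0<1/t.$$

We claim that, before every step of cycle $j$,

$$|a|\le\beta^{3j}|a_0|,\qquad b_0-\ell/\tau\le\beta^{-j}b\le b_0.$$

In the first $\ell$ steps, these bounds give $(\mu+1)|a|+1/\mu\le\beta^j(2\tau|a_0|+1/\tau)<b$, so (4.1) applies. In the last step, (4.2) applies. The cycle thus multiplies $a$ by $\beta^\ell(1+\alpha/t)\le\beta^3$. Its first $\ell$ steps lower $\beta^{-j}b$ by $\ell\alpha\beta^j/\tau$, and these losses sum over all cycles to $\ell/\tau$. Its last step multiplies $b$ by $\beta$. The claim follows by induction.

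Hence $(a,b)\to0$. Also $y\to0$, since each cycle multiplies $|y|$ by at most $1-\alpha/t$. An open set therefore converges to the saddle, although every parameter is at least $t$. The boundedness in Assumption 1.1(c) cannot be omitted, for any $\alpha$ or any threshold.

### 4.3. Discussion.

For the numerical example in [4, Section 4], formula (2.4) gives $t_0=2$ at the saddle $(0,1/2)$. The run reported there, with parameters equal to $10$, nevertheless converges to the saddle. This is consistent with Proposition 3.1. That run starts on the segment $[-0.1,0]\times\{1/2\}$, a null set which the sweep sends exactly to the saddle.

## 5. CONCLUSION

Local saddle escape for damped PALM follows from inequality (3.3), which comes from subtracting the optimality conditions of two runs. The quadratic form in that inequality does not depend on the iteration, so varying parameters and additional blocks need no separate treatment. The argument does require both runs to use the same parameters. Rules that choose the parameters from the iterates, such as backtracking, are not covered.
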